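# On Partial Optimal Transport for All Masses at Once: The Sharp Cost of Trimming a Single Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Optimal Transport (POT) moves a prescribed mass $s$ between two measures, and existing solvers return a different plan for each $s$. We ask whether one plan can serve every $s$ if we simply keep its cheapest $s$ units of mass. For metric costs it can, up to a factor independent of the number of points, and we determine the best factor. On the real line it is $1/(1-\sin\omega)=3.0638\ldots$, where $\omega=\cos\omega$. Over all metric spaces it is the root $3.5911\ldots$ of $\alpha\ln\alpha=\alpha+1$. The same plans achieve these factors simultaneously for all nonnegative, nondecreasing concave functions of the distance. Finally, if assigned mass may be withdrawn as $s$ grows, the factor $1+\varepsilon$ takes $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ withdrawals per unit of mass in the worst case.

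## 1 Introduction

POT compares two measures of possibly different total mass by moving only an amount $s$ between them (Caffarelli and McCann 2010). It is used in color transfer and point cloud registration, often through one-dimensional projections (Bonneel and Coeurjolly 2019). Nguyen et al. (2024) showed that the usual Sinkhorn reduction transports strictly more than $s$. They repaired this with a rounding procedure, Round-POT, on which they built fast and exactly feasible solvers.

Their color transfer experiment leaves $s$ for the user to tune, and every new value calls for a new plan. One can compute the optimal plans for all $s$ together (Phatak et al. 2023), very efficiently on the line (Chapel and Tavenard 2025; Angrick et al. 2026). However, consecutive optimal plans may have no arc in common, so a small change of $s$ can overturn every correspondence.

There is a much simpler way to correct a plan that carries too much mass: discard its most expensive part. This *trimming* is exactly feasible and never alters a retained correspondence. Its cost is less clear. Trimming an optimal full plan can be arbitrarily bad. The greedy plan, which is built cheapest arc first, loses a factor $\Omega(n^{0.58})$ even on the line (Reingold and Tarjan 1981). This leads to our question, which to our knowledge has not been studied:

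> *Is there one plan whose trims are nearly optimal for every transported mass, and what is the best possible guarantee?*

Our contributions are as follows (Table 1).

- We give Merge-POT, which combines feasible plans from any solver into one plan with ratio $\alpha_{\mathrm M}=3.5911\ldots$ for every metric cost. We show that no smaller constant is possible.
- Our main result is that the sharp ratio on the real line is $\alpha_{\mathbb R}=3.0638\ldots$. It requires a different algorithm, Relay-POT, and a lower bound that encodes martingales as point sets.
- We determine, up to constants, how much mass must be reassigned to reach ratio $1+\varepsilon$.

| Method | Space | Ratio for all $s$ | Withdrawals per unit mass |
|---|---|---|---|
| Optimal plan for each $s$ | any metric | $1$ | unbounded as $n$ grows |
| Greedy | line | $\Omega(n^{0.58})$ | $0$ |
| Merge-POT (**this paper**) | any metric | $3.5911\ldots$ (optimal) | $0$ |
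| Relay-POT (**this paper**) | line | $3.0638\ldots$ (optimal) | $0$ |
| Theorem 9 (**this paper**) | any metric | $1+\varepsilon$ | $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ (optimal) |

*Table 1: Worst-case guarantees as the transported mass varies.*

## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors or matrices are entrywise, and $b_+,b_-$ are the positive and negative parts of $b$. We write $|E|$ for the length of $E\subset\mathbb R$ and $\triangle$ for symmetric difference. Let $\omega=0.7390\ldots$ solve $\omega=\cos\omega$, and put
$$\rho=\frac{\cos\omega}{1+\sin\omega},\qquad \alpha_{\mathbb R}=\frac1{\rho\omega}=\frac1{1-\sin\omega},\qquad \alpha_{\mathrm M}=\min_{q>1}\frac{q+1}{\ln q}.$$
The last minimum is attained at $q=\alpha_{\mathrm M}$.

### 2.2 Partial Optimal Transport

We have at most $n$ sources $x_i$ with masses $r_i$ and at most $n$ targets $y_j$ with masses $c_j$. The cost is $C_{ij}=d(x_i,y_j)$ for a metric $d$. For $0\le s\le S:=\min\{\|r\|_1,\|c\|_1\}$, let
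$$\mathcal U(s)=\{X\ge0: X\mathbf 1\le r,\ X^\top\mathbf 1\le c,\ \mathbf 1^\top X\mathbf 1=s\},\qquad \mathrm{POT}(s)=\min_{X\in\mathcal U(s)}\langle C,X\rangle .$$
The function $\mathrm{POT}$ is nondecreasing, convex and piecewise linear.

For $\Pi\in\mathcal U(S)$, sort the arcs by cost, breaking ties in a fixed way. The *trim* $\Pi[s]\in\mathcal U(s)$ consists of the first $s$ units of mass. It is a cheapest matrix of mass $s$ between $0$ and $\Pi$, and it increases with $s$.

**Definition 1 (Universal plan).** For $\alpha\ge1$, a plan $\Pi\in\mathcal U(S)$ is *$\alpha$-universal* if $\langle C,\Pi[s]\rangle\le\alpha\,\mathrm{POT}(s)$ for all $s\in[0,S]$.

The cost $\langle C,\Pi[s]\rangle$ is jointly convex in $(\Pi,s)$. Hence it suffices to check the breakpoints of $\mathrm{POT}$, including $S$. Moreover, a bound that holds in expectation for a random plan also holds for its mean.

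We regard sources and targets as distinct nodes and set $\mu=(r,-c)$ and $\partial X=(X\mathbf 1,-X^\top\mathbf 1)$. For a zero-sum vector $a$ on the nodes, $\|a\|_W$ is the least cost of a flow with net outflow $a$. By the triangle inequality, it is attained by a direct transport from $a_+$ to $a_-$. It is a seminorm, and $\|\partial X\|_W\le\langle C,X\rangle$. On the line, it equals the $L^1$ norm of the cumulative sum of $a$. The *yield* of $a$ is
$$\sigma(a)=\|r\|_1-\|(\mu-a)_+\|_1 .$$
In particular, $\sigma(\partial X)=s$ for $X\in\mathcal U(s)$.

## 3 Revisiting the Choice of Mass

Some loss is unavoidable. Put unit sources at $0,3$ and unit targets at $2,5$, so that $\mathrm{POT}(1)=1$ and $\mathrm{POT}(2)=4$. A full plan with mass $p$ on the arc from $3$ to $2$ has ratios $2-p$ and $1+p/2$ at these two masses. One of them is at least $4/3$.

The triangle inequality is also needed. Take the squared distance, with unit sources at $0,\dots,n-1$ and unit targets at $1,\dots,n$. Since $\mathrm{POT}(n-1)=0$, a plan with finite ratio fixes all common points. It then pays $n^2$, whereas $\mathrm{POT}(n)\le n$.

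Concave costs, in contrast, come at no extra price.

**Lemma 2.** *Let $\Pi$ be $\alpha$-universal and let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Then $\langle\psi(C),\Pi[s]\rangle\le\alpha\langle\psi(C),X\rangle$ for all $s$ and all $X\in\mathcal U(s)$.*

When $\|r\|_1=\|c\|_1$, call a full plan *weakly $\alpha$-universal* if it is within a factor $\alpha$ of the best full plan for each cost $\min\{d,t\}$, $t>0$. By Lemma 2, universality implies weak universality. Both of our lower bounds on the ratio hold for the weak notion. All full proofs are in the Appendix.

## 4 Merging Algorithm

Both algorithms rely on a subroutine that enlarges a plan without withdrawing anything. Its steps 2 and 3 are the row and column scalings of Altschuler, Weed, and Rigollet (2017), which also appear in Round-POT.

**Algorithm 1: Extend.** Input: $Y\in\mathcal U(s)$, a zero-sum vector $a$, and a mass $s'$ with $s\le s'\le\sigma(a)$.

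1. Set $b=a-\partial Y$ and $\nu=\mu-\partial Y$. Compute an optimal transport $F$ from $b_+$ to $b_-$.
2. Scale down the arcs leaving each node $v$ so that its outflow is $\min\{b_+(v),\nu_+(v)\}$.
3. Wherever the inflow of $v$ exceeds $\nu_-(v)$, scale down its entering arcs to that value.
4. Scale the result down to a flow $Z$ of mass $s'-s$. Return $Y'=Y+Z$.

**Lemma 3 (Guarantees for Extend).** *We have $Y\le Y'\in\mathcal U(s')$ and*
$$\langle C,Y'-Y\rangle+\|a-\partial Y'\|_W\le\|a-\partial Y\|_W .$$

**Corollary 4.** *Let $a_0=0,a_1,\dots,a_m$ be zero-sum vectors, and let $0\le s_1\le\dots\le s_m=S$ satisfy $s_k\le\sigma(a_k)$. Starting from the zero plan, successive calls to Extend produce $\Pi\in\mathcal U(S)$ with*
$$\langle C,\Pi[s_k]\rangle\le\sum_{j\le k}\|a_j-a_{j-1}\|_W\qquad\text{for all }k.$$

For a general metric, we take the $a_k$ from plans whose costs grow geometrically.

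**Algorithm 2: Merge-POT.** Input: plans $X_k\in\mathcal U(s_k)$ with $s_1<\dots<s_m=S$.

1. Set $q=\alpha_{\mathrm M}$. For $\theta\in[0,1)$, round each positive cost $B_k=\langle C,X_k\rangle$ up to $\bar B_k\in\{q^{j+\theta}:j\in\mathbb Z\}$. Zero costs stay zero.
2. Keep the indices $k$ such that $\bar B_l>\bar B_k$ for all $l>k$.
3. Apply Corollary 4 to the kept pairs $(\partial X_k,s_k)$, obtaining $\Pi_\theta$.
4. Return the mean $\Pi$ of $\Pi_\theta$ over uniform $\theta$.

The kept set takes at most $m+1$ values as $\theta$ varies, so the mean is a finite sum.

**Theorem 5 (Guarantees for Merge-POT).** *The output satisfies $\langle C,\Pi[s_k]\rangle\le\alpha_{\mathrm M}\langle C,X_k\rangle$ for all $k$. In particular, every metric instance has an $\alpha_{\mathrm M}$-universal plan.*

The inputs need only be feasible, so approximate solvers can supply them.

**Theorem 6 (Optimality of Merge-POT).** *For every $\alpha<\alpha_{\mathrm M}$, some balanced instance with uniform masses in a finite-dimensional $\ell_1$ space has no weakly $\alpha$-universal plan.*

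## 5 Relay Algorithm on the Line

### 5.1 Setup

Assume for now that all points are distinct and have unit mass. A limiting argument will remove this assumption. Successive shortest augmenting paths give optimal $k$-matchings $M_0,\dots,M_S$ whose sets of unmatched points decrease with $k$. The function $\mathrm{POT}$ interpolates their costs linearly.

Let $F(z)$ be the number of sources minus the number of targets in $(-\infty,z]$. At each point of the instance, $F$ crosses exactly one half-integer $\ell$, which we call the *level* of that point. For each level that occurs, set $E^\ell=\{F>\ell\}$.

The points of level $\ell$ left unmatched by $M_k$ cut the line into intervals, the *cells of level $\ell$ and stage $k$*. Stage $k-1$ refines stage $k$. For a bounded cell $I$, let $\xi(I)$ be the mean of $2\cdot\mathbf 1_{E^\ell}-1$ on $I$. For an unbounded cell, let $\xi(I)$ be the value of this function at the infinite end or ends of $I$.

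### 5.2 Algorithmic Development

We pass from coarse cells to fine cells and give each cell a state. A cell keeps its parent's state unless its own mean is sufficiently biased the other way. The thresholds come from the increasing function
$$\tau(u)=\rho\,\frac{1+\sin u}{\cos u},\qquad -\omega\le u\le\omega,$$
which satisfies $\tau(\omega)=1$ and $\tau(u)\tau(-u)=\rho^2$.

**Algorithm 3: Relay-POT.**

1. Fix $u\in[-\omega,\omega]$. On each level, process the stages $k=S,\dots,0$. Give a cell $I$ state $+1$ if $\xi(I)\ge\tau(u)$, state $-1$ if $\xi(I)\le-\tau(-u)$, and its parent's state otherwise. At stage $S$, take the parent's state to be $-1$.
2. Let $H_k^\ell$ be the union of the cells of level $\ell$ and stage $k$ in state $+1$. Let $a_k$ be the vector of jumps of $\sum_\ell(\mathbf 1_{E^\ell}-\mathbf 1_{H_k^\ell})$.
3. Apply Corollary 4 with $s_k=k$, obtaining $\Pi_u$.
4. Return the mean of $\Pi_u$ over uniform $u$. This is again a finite sum.

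### 5.3 Approximation Ratio

**Theorem 7 (Guarantees for Relay-POT).** *Every instance on the real line, with arbitrary masses, has an $\alpha_{\mathbb R}$-universal plan. For unit masses at distinct points, Relay-POT returns one.*

**Theorem 8 (Optimality of Relay-POT).** *For every $\alpha<\alpha_{\mathbb R}$, some balanced instance with unit masses on the real line has no weakly $\alpha$-universal plan.*

*Proof sketch.* **Step 1:** We encode a finite martingale with final values $\pm1$ as a set that oscillates at widely separated scales. Its endpoints are the sources and targets. A weakly universal plan then gives a way to track the martingale with little total movement.

**Step 2:** Joining a martingale to the mirror image of another gives a functional inequality for the worst-case tracking cost.

**Step 3:** We apply that inequality along the pairs $(\tau(u),\tau(-u))$ and sum with weight $1+u/\cos u$. All interior terms cancel. The unknown boundary term vanishes precisely because $\omega=\cos\omega$, leaving $\alpha\rho\omega\ge1$.

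## 6 Allowing Withdrawals

A *schedule* chooses $X(s)\in\mathcal U(s)$ for each $s\in[0,S]$. It is *$(1+\varepsilon)$-accurate* if $\langle C,X(s)\rangle\le(1+\varepsilon)\mathrm{POT}(s)$ for all $s$. Its *withdrawn mass* is
$$\sup_{0\le t_0<\dots<t_m\le S}\ \sum_{i=1}^m\big\|(X(t_{i-1})-X(t_i))_+\big\|_1 .$$
Trimming withdraws nothing. Accuracy close to $1$ requires withdrawals, but their amount need not grow with $n$.

**Theorem 9.** *For $0<\varepsilon\le1/20$, every metric instance has a $(1+\varepsilon)$-accurate schedule with withdrawn mass $O(S\varepsilon^{-1}\log\varepsilon^{-1})$. On some instance, every such schedule withdraws $\Omega(S\varepsilon^{-1}\log\varepsilon^{-1})$.*

## 7 Conclusion

For metric costs, the transported mass can be chosen after the plan has been computed. The worst-case price is exactly $3.0638\ldots$ on the line and $3.5911\ldots$ over all metrics. Our hard instances are very large, so typical inputs may lose much less. The constants for trees and for Euclidean spaces of dimension at least two lie between these values and remain open.

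# Appendix

## A Additional Related Literature

The closest earlier question concerns *robust matchings*, whose $k$ heaviest edges nearly maximize the weight for every $k$. Hassin and Rubinstein (2002) obtained the ratio $1/\sqrt2$, and Matuschke, Skutella, and Soto (2018) obtained $1/\ln4$ with randomization. These results concern maximization and give no multiplicative guarantee for transport cost. Simultaneous approximation of concave costs is known for single-sink network design (Goel and Post 2012). For transport, Ottolini and Steinerberger (2023) analyze the greedy plan under concave powers of the distance.

The selection rule in Merge-POT is a known technique. Geometric scales with a random offset, and the number $3.59\ldots$, occur in the minimum latency problem (Goemans and Kleinberg 1998). Telescoping along geometric scales also underlies the strong fundamental lemma of interpolation theory, with constant $3+2\sqrt2$ (Cwikel, Jawerth, and Milman 1990). Section 4 adds the passage to nested, exactly feasible plans and a matching transport instance.

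On the line, the decomposition into levels is standard (see Delon, Salomon, and Sobolevski 2012). Our potential argument is in the spirit of Doob's upcrossing inequality. The extremal function in our lower bound follows the general method of Burkholder (1984).

## B Revisiting the Choice of Mass

### Proof of Lemma 2

On the finitely many entries of $C$, the function $\psi$ agrees with a nonnegative combination of the constant $1$ and functions $\min\{\cdot,t\}$. The constant case is trivial. For $\psi=\min\{\cdot,t\}$, let $s'$ be the mass of $X$ on arcs of length at most $t$. Then
$$\langle\psi(C),\Pi[s]\rangle\le\alpha\,\mathrm{POT}(s')+t(s-s')\le\alpha\langle\psi(C),X\rangle.\qquad\square$$

## C Merging Algorithm

### Proof of Lemma 3 and Corollary 4

The vectors $\nu_+$ and $\nu_-$ are the unused source and target masses. After step 2, the flow has mass $\|\nu_+\|_1-\|(\nu_+-b_+)_+\|_1$. Step 3 removes at most $\|(b_--\nu_-)_+\|_1$. Entrywise,
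$$(\nu_+-b_+)_++(b_--\nu_-)_+=(\nu-b)_+=(\mu-a)_+ .$$
Since $\|\nu_+\|_1=\|r\|_1-s$, at least $\sigma(a)-s\ge s'-s$ mass remains, so step 4 is possible.

The flow $Z$ runs from sources to targets within the unused masses, so $Y'\in\mathcal U(s')$. Also, $F-Z$ is a nonnegative flow with net outflow $a-\partial Y'$. This proves Lemma 3.

If $Y_k$ denotes the $k$-th plan in Corollary 4, then Lemma 3 and the triangle inequality give, by induction,
$$\langle C,Y_k\rangle+\|a_k-\partial Y_k\|_W\le\sum_{j\le k}\|a_j-a_{j-1}\|_W .$$
As $Y_k\le\Pi:=Y_m$, the trim $\Pi[s_k]$ costs at most $\langle C,Y_k\rangle$. $\square$

### Proof of Theorem 5

The index $m$ is always kept, and the rounded costs of the kept indices strictly increase. Given $k$, let $l$ be the last minimizer of $\bar B_l$ over $l\ge k$. Then $l$ is kept and $\bar B_l\le\bar B_k$. Since $\|\partial X_i-\partial X_j\|_W\le B_i+B_j$, Corollary 4 gives
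$$\langle C,\Pi_\theta[s_k]\rangle\le\langle C,\Pi_\theta[s_l]\rangle\le\bar B_l\Big(1+2\sum_{j\ge1}q^{-j}\Big)\le\frac{q+1}{q-1}\bar B_k .$$
The mean of $\bar B_k$ is $B_k\int_0^1q^t\,dt=B_k(q-1)/\ln q$. Averaging proves the first claim. For the second, use optimal plans at the breakpoints of $\mathrm{POT}$. $\square$

### Proof of Theorem 6

**Step 1: The instance.** Fix $D\ge2$ and $h>0$. Set $B_j=e^{jh}$ and equip $\mathbb R^D$ with the norm $\|z\|=\sum_jB_j|z_j|$. Let $\mathbf e_j$ be the standard basis. For a large integer $N$, take the sources
$$R=\Big\{\sum_{j<D}n_j(\mathbf e_j-\mathbf e_D):n_j\in\{0,\dots,N^{2j}-1\}\Big\}$$
and the targets $R+\mathbf e_D$. Each side carries the uniform probability measure.

Translation by $\mathbf e_k$ transports mass $s_k$, where $s_k=1-N^{-2k}$ for $k<D$ and $s_D=1$. Thus $\mathrm{POT}(s_k)\le B_k$.

Every displacement $z$ from a source to a target is an integer vector with $\sum_jz_j=1$ and $|z_j|<N^{2j}$ for $j<D$. Let $\zeta(X)=\sum_{i,l}X_{il}(y_l-x_i)$. Every $X\in\mathcal U(s)$ extends to a full plan, and every full plan has $\zeta=\mathbf e_D$. Hence
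$$\sum_j\zeta_j(X)=s,\qquad|\zeta_j(X)|\le N^{2j}(1-s)\quad(j<D).\tag{1}$$

**Step 2: A limiting path.** Suppose that a weakly $\alpha$-universal plan $\Pi$ exists for every $N$. Put $t_k=N^{2k-1}$. The optimum for the cost $\min\{d,t_k\}$ is at most $B_k+1/N$. Therefore the part $\Pi_k$ of $\Pi$ on arcs of length at most $t_k$ has cost at most $\alpha B_k+o(1)$ and mass $1-O(N^{1-2k})$.

Along a subsequence, each $\zeta(\Pi_k)$ converges to a vector $\zeta^k$. By (1), its coordinates sum to $1$ and vanish for $j<k$. Set $\zeta^0=0$ and $\lambda_k=\|\zeta^k-\zeta^{k-1}\|$. Since the $\Pi_k$ increase, $\sum_{i\le k}\lambda_i\le\alpha B_k$. Summation by parts gives
$$\sum_{k=1}^D\lambda_k/B_k\le\alpha(Dh+1).\tag{2}$$

**Step 3: A test function.** By the definition of $\alpha_{\mathrm M}$, the function $\varphi(t)=\alpha_{\mathrm M}t-1$ satisfies $|\varphi(t)|\le e^t$ for $t\ge0$. Let $\Gamma_k=\sum_j\varphi((j-k)h)\zeta^k_j$, so that $\Gamma_0=0$ and $\Gamma_D=-1$. Since $\zeta^k-\zeta^{k-1}$ is supported on $j\ge k-1$,
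$$e^h\lambda_k/B_k\ge\sum_j\varphi((j-k+1)h)(\zeta_j^k-\zeta_j^{k-1})=\Gamma_k-\Gamma_{k-1}+\alpha_{\mathrm M}h .$$
Summing and using (2) yields $\alpha e^h(Dh+1)\ge\alpha_{\mathrm M}Dh-1$. If $\alpha<\alpha_{\mathrm M}$, this fails for small $h$ and sufficiently large $D$. $\square$

## D Relay Algorithm on the Line

### Proof of Theorem 7

**Step 1: A lower bound on POT.** Define $G_k$ like $F$, counting only the points unmatched by $M_k$. Then $F-G_k$ is the net flow of $M_k$, so $\int|F-G_k|\le\mathrm{POT}(k)$.

No unmatched point lies inside an arc of $M_k$, since substituting it for the endpoint of the same kind would shorten that arc. Hence $F=G_k$ near every unmatched point and near $\pm\infty$. It follows that $\mathbf 1_{\{G_k>\ell\}}$ is constant on each cell of level $\ell$ and stage $k$. This also shows that $\xi$ is well defined when a cell is the whole line. Summing over the cells of stage $k$,
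$$\sum_\ell\sum_I\min\{|I\cap E^\ell|,|I\setminus E^\ell|\}\le\sum_\ell\big|E^\ell\triangle\{G_k>\ell\}\big|\le\mathrm{POT}(k).\tag{3}$$

**Step 2: Corollary 4 applies.** At stage $0$ every cell has $\xi=\pm1$. Thus $H_0^\ell=E^\ell$ up to endpoints, and $a_0=0$. At all stages, $H^\ell_k$ agrees with $E^\ell$ near $\pm\infty$, so $a_k$ has zero sum.

The vector $\mu-a_k$ consists of the jumps of the functions $\mathbf 1_{H_k^\ell}$. There is at most one unit jump per unmatched point, so $\|\mu-a_k\|_1\le\|r\|_1+\|c\|_1-2k$. The entries of $\mu-a_k$ sum to $\|r\|_1-\|c\|_1$. Together these give $\sigma(a_k)\ge k$, and hence
$$\langle C,\Pi_u[k]\rangle\le\sum_\ell\sum_{j\le k}|H_j^\ell\triangle H_{j-1}^\ell|.\tag{4}$$

**Step 3: A potential.** Fix a level and omit its index. Define
$$\kappa(u)=\frac{\cos u}\rho+\sin u,\qquad\Phi_u(H)=\kappa(u)\,|H\setminus E|+\kappa(-u)\,|E\setminus H| .$$
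Switching a bounded cell $I$ from state $-1$ to state $+1$ lowers $\Phi_u$ by
$$|I|\Big(\frac{\xi(I)\cos u}\rho-\sin u\Big).$$
This is at least $|I|$ when $\xi(I)\ge\tau(u)$, and at most $-|I|$ when $\xi(I)\le-\tau(-u)$. Thus every switch made by the algorithm, in either direction, lowers $\Phi_u$ by at least the length switched. Unbounded cells never switch between stages. Since $\Phi_u(H_0)=0$,
$$\sum_{j\le k}|H_j\triangle H_{j-1}|\le\Phi_u(H_k).\tag{5}$$

**Step 4: Averaging over $u$.** Fix a bounded cell $I$ with mean $\xi$. Both thresholds $\tau(u)$ and $-\tau(-u)$ increase with $u$. By induction from stage $S$, there is therefore a $v\in[-\omega,\omega]$ such that $I$ has state $+1$ for $u<v$ and state $-1$ for $u>v$.

The rule forces $-\tau(-v)\le\xi\le\tau(v)$. When $v=\pm\omega$, one of these two bounds comes instead from $|\xi|\le1=\tau(\omega)$. As $\tau(v)=\rho\cos v/(1-\sin v)$, the two bounds say that
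$$|\xi|\le\xi\sin v+\rho\cos v.\tag{6}$$
Using $\sin\omega+\rho\cos\omega=1$, we compute
$$\int_{-\omega}^v\kappa(u)\,du=\frac{1+\sin v}\rho-\cos v,\qquad\int_v^\omega\kappa(-u)\,du=\frac{1-\sin v}\rho-\cos v .$$
Multiply these by $|I\setminus E|=|I|(1-\xi)/2$ and $|I\cap E|=|I|(1+\xi)/2$ respectively. By (6), the mean contribution of $I$ to the potential is
$$\frac{|I|}{2\omega\rho}\,(1-\xi\sin v-\rho\cos v)\le\frac{|I|(1-|\xi|)}{2\omega\rho}=\alpha_{\mathbb R}\min\{|I\cap E|,|I\setminus E|\}.$$
An unbounded cell contributes the same minimum times the mean of $\kappa$, which is $\alpha_{\mathbb R}\sin\omega\le\alpha_{\mathbb R}$.

Combining this with (3)–(5), the mean plan satisfies $\langle C,\Pi[k]\rangle\le\alpha_{\mathbb R}\mathrm{POT}(k)$ at every integer $k$. These integers include all breakpoints.

**Step 5: Arbitrary masses.** Round the masses up to multiples of $1/N$ and split them into atoms of mass $1/N$. Move the atoms by at most $1/N$ to make them distinct. For $s\le S$, the new optimum is at most $\mathrm{POT}(s)+2s/N$.

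Take the $\alpha_{\mathbb R}$-universal plan of the new instance, and map its trims back to the original points. Along a subsequence, the trims of mass $S$ converge to some $\Pi\in\mathcal U(S)$. For each $s$, any limit point of the trims of mass $s$ along this subsequence lies below $\Pi$ and costs at most $\alpha_{\mathbb R}\mathrm{POT}(s)$. $\square$

### Proof of Theorem 8

Assume that every balanced unit-mass instance on the line has a weakly $\alpha$-universal plan. We show that $\alpha\ge\alpha_{\mathbb R}$.

A *weighted tree* $T$ is a finite rooted binary tree with the following data:

- a sign $\pm1$ at each leaf;
- positive branching probabilities at each internal node;
- a weight $W_v\ge1$ at each internal node, nondecreasing away from the root.

Let $\pi_v$ be the probability of reaching $v$, and let $\xi_v$ be the expected final sign starting from $v$. A *labeling* $\eta$ assigns a number in $[-1,1]$ to each node and agrees with the signs at the leaves. Its *excess* is
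$$\mathcal E_T(\eta)=\sum_{v\text{ internal}}W_v\sum_{v'\text{ child of }v}\pi_{v'}\Big(|\eta_{v'}-\eta_v|-\alpha\big(|\xi_{v'}|-|\xi_v|\big)\Big).$$

#### Step 1: From plans to labelings

**Lemma 10.** *Under our assumption, $\min_\eta\mathcal E_T(\eta)\le0$ for every weighted tree $T$.*

*Proof.* List the internal nodes as $v_1,\dots,v_m$, with nondecreasing weights and with parents before children. Throughout, $T$ is fixed and the integer $N$ tends to infinity.

*The instance.* Send each $z\in[0,1)$ down the tree. At $v_i$, it takes the first branch if the fractional part $\{N^iz\}$ is less than the probability $p_i$ of that branch. Let $\Omega_v$ be the set of points reaching $v$. Let $E$ be the union of $\Omega_v$ over the positive leaves. Put a unit source at the left end and a unit target at the right end of each maximal interval of $E$.

For a step function $\varphi$ supported in $[0,1]$, integration by parts gives
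$$\Big|\int\varphi(z)\big(\mathbf 1[\{N^iz\}<p_i]-p_i\big)\,dz\Big|\le N^{-i}\operatorname{Var}(\varphi),\tag{7}$$
where $\operatorname{Var}$ is total variation on $\mathbb R$. The set $\Omega_{v_i}$ consists of $O(N^{i-1})$ intervals. By (7) and induction, $|\Omega_v|=\pi_v+o(1)$ for all $v$.

*Cheap plans at each scale.* Let $\mathcal F_k$ be the set of leaves of the subtree in which only $v_1,\dots,v_k$ have been expanded. Put
$$B_k=\sum_{v\in\mathcal F_k}\pi_v(1-|\xi_v|).$$
Then $B_m=0$ and
$$B_{k-1}-B_k=\sum_{v'\text{ child of }v_k}\pi_{v'}\big(|\xi_{v'}|-|\xi_{v_k}|\big).\tag{8}$$
Let $E_k$ be the union of $\Omega_v$ over $v\in\mathcal F_k$ with $\xi_v>0$. It consists of $O(N^k)$ intervals, and $|E\triangle E_k|=B_k/2+o(1)$.

Set $t_k=N^{-k-1/2}$ for $0\le k<m$, and $t_m=0$. Fix $k<m$ and use the metric $\min\{d,t_k\}$. The jumps of $\mathbf 1_E-\mathbf 1_{E_k}$ can be transported at cost at most $|E\triangle E_k|$. The jumps of $\mathbf 1_{E_k}$ can be transported at cost $O(t_kN^k)=o(1)$. By the triangle inequality, the optimum for our instance is at most $B_k/2+o(1)$. A weakly $\alpha$-universal plan $\Pi$ therefore satisfies
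$$2\sum_{i,j}\Pi_{ij}\min\{|x_i-y_j|,t_k\}\le\alpha B_k+o(1).\tag{9}$$

*The flow of the long arcs.* For $0\le k\le m$, let $h_k$ be the function
$$z\mapsto-1+2\sum_{|x_i-y_j|>t_k}\Pi_{ij}\big(\mathbf 1[z\ge x_i]-\mathbf 1[z\ge y_j]\big),$$
clipped to $[-1,1]$. Then $h_m=2\cdot\mathbf 1_E-1$. Clipping increases neither variation nor $L^1$ distances. Applying (9) to the long arcs and to the short arcs respectively gives, for $k<m$,
$$\operatorname{Var}(h_k)=O(N^{k+1/2}),\qquad\sum_{i>k}\|h_i-h_{i-1}\|_{L^1}\le\alpha B_k+o(1).\tag{10}$$

*The labeling.* Let $\eta_{v_i}$ be the mean of $h_{i-1}$ on $\Omega_{v_i}$. Consider a child $v'$ of $v_i$. Define $j$ by $v'=v_j$, or put $j=m+1$ if $v'$ is a leaf. In both cases, $\eta_{v'}$ is the mean of $h_{j-1}$ on $\Omega_{v'}$.

The function $h_{i-1}\mathbf 1_{\Omega_{v_i}}$ has variation $O(N^{i-1/2})$. By (7), the mean of $h_{i-1}$ on $\Omega_{v'}$ is $\eta_{v_i}+o(1)$. Hence
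$$\pi_{v'}|\eta_{v'}-\eta_{v_i}|\le\sum_{k=i}^{j-1}\int_{\Omega_{v'}}|h_k-h_{k-1}|+o(1).$$
For these $k$ we have $v'\in\mathcal F_k$ and $W_{v_i}\le W_{v_k}$. The sets $\Omega_v$ with $v\in\mathcal F_k$ are disjoint. Therefore
$$\begin{aligned}\sum_iW_{v_i}\sum_{v'\text{ child of }v_i}\pi_{v'}|\eta_{v'}-\eta_{v_i}|&\le\sum_kW_{v_k}\|h_k-h_{k-1}\|_{L^1}+o(1)\\&\le\alpha\sum_kW_{v_k}(B_{k-1}-B_k)+o(1).\end{aligned}$$
The last step sums (10) against the nonnegative increments of the weights. By (8), $\mathcal E_T(\eta)\le o(1)$. The minimum excess does not depend on $N$, so it is at most $0$. $\square$

#### Step 2: A functional inequality

For $x\in(0,1]$, define
$$Q(T)=\min_\eta\{\mathcal E_T(\eta)+\eta_{\rm root}\},\qquad g(x)=\sup\{Q(T):\xi_{\rm root}=x\}.$$
Lemma 10 gives $g\le1$. A single positive leaf then shows that $g(1)=1$.

We claim that whenever $x,y\in(0,1]$, $0<p<1/2$ and $x':=(1-p)x-py>0$,
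$$(1-2p)\,g(x')\ge(1-p)\,g(x)+p\,g(y)-2\alpha py.\tag{11}$$

Take trees $T_1,T_2$ with root means $x,y$, and let $\bar T_2$ be $T_2$ with all signs reversed. Attach $T_1$ and $\bar T_2$ to a new root of weight $1$, with probabilities $1-p$ and $p$. Then multiply every weight by $1/(1-2p)$. The result is a weighted tree $T$ with root mean $x'$.

Consider a labeling with values $\eta_0$ at the new root and $\eta_1,\eta_2$ at its children. Since $(1-p)x+py-x'=2py$,
$$(1-2p)\,\mathcal E_T=(1-p)\big(\mathcal E_{T_1}+|\eta_1-\eta_0|\big)+p\big(\mathcal E_{\bar T_2}+|\eta_2-\eta_0|\big)-2\alpha py .$$
The first bracket is at least $Q(T_1)-\eta_0$. By sign reversal, the second is at least $Q(T_2)+\eta_0$. Thus
$$(1-2p)(\mathcal E_T+\eta_0)\ge(1-p)Q(T_1)+pQ(T_2)-2\alpha py,$$
which proves (11).

Taking $x=y=1$ in (11) gives $g(x')\ge(1-\alpha(1-x'))/x'$. In particular, $g$ is bounded on $[\rho^2,1]$.

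#### Step 3: Summing the inequality

For a large integer $M$, set $\Delta=2\omega/M$, $u_i=-\omega+i\Delta$, $\tau_i=\tau(u_i)$ and $g_i=g(\tau_i)$. For $1\le i\le M$, apply (11) with $x=\tau_i$, $y=\tau_{M-i}$ and $x'=\tau_{i-1}$. We have $\tau'(u)=\tau(u)/\cos u$ and $\tau(u)+\tau(-u)=2\rho/\cos u$, so
$$p=\frac{\tau_i-\tau_{i-1}}{\tau_i+\tau_{M-i}}=\frac{\tau_i\Delta}{2\rho}+O(\Delta^2),\qquad2py=\rho\Delta+O(\Delta^2).$$
Divide (11) by $1-2p$. Using only the boundedness of $g$, we obtain, uniformly in $i$,
$$g_i-g_{i-1}+\frac{\tau_i\Delta}{2\rho}(g_i+g_{M-i})\le\alpha\rho\Delta+O(\Delta^2).\tag{12}$$

Let $\chi(u)=1+u/\cos u$. Because $\omega=\cos\omega$, this function is nonnegative on $[-\omega,\omega]$, with $\chi(-\omega)=0$ and $\chi(\omega)=2$. Its integral over that interval is $2\omega$. Direct calculation gives
$$\chi'(u)=\frac{\cos u+u\sin u}{\cos^2u}=\frac{\chi(u)\tau(u)+\chi(-u)\tau(-u)}{2\rho}.\tag{13}$$

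Multiply (12) by $\chi(u_i)$ and sum over $i$. By summation by parts, the differences $g_i-g_{i-1}$ contribute
$$2g(1)-\Delta\sum_i\chi'(u_i)g_i+O(\Delta).$$
By the substitution $i\mapsto M-i$ and (13), the other terms on the left contribute $\Delta\sum_i\chi'(u_i)g_i+O(\Delta)$. The two sums cancel, leaving
$$2=2g(1)\le2\alpha\rho\omega+O(\Delta).$$
Letting $M\to\infty$ gives $\alpha\ge1/(\rho\omega)=\alpha_{\mathbb R}$. $\square$

## E Allowing Withdrawals

### Proof of Theorem 9

**Upper bound.** Let $\Pi$ be $\alpha_{\mathrm M}$-universal and put $\beta=1+\varepsilon/4$. For $k\in\mathbb Z$, let $s_k$ be the largest $s\le S$ with $\mathrm{POT}(s)\le\beta^k$. Let $L$ be the least integer with $2\alpha_{\mathrm M}\beta^{-L}\le\varepsilon/4$. Then $L=O(\varepsilon^{-1}\log\varepsilon^{-1})$.

Put $Y_k=\Pi[s_{k-L}]$. Apply Lemma 3 to $Y_k$, with $a=\partial X^*$ for an optimal plan $X^*$ of mass $s_k$. This gives $Z_k\ge0$ with $Y_k+Z_k\in\mathcal U(s_k)$ and
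$$\langle C,Y_k+Z_k\rangle\le\beta^k+2\langle C,Y_k\rangle\le\beta^{k+1}.$$
Where $\mathrm{POT}(s)=0$, set $X(s)=\Pi[s]$. Every other $s$ lies in one interval $(s_{k-1},s_k]$, and there we set
$$X(s)=Y_k+\frac{s-s_{k-L}}{s_k-s_{k-L}}\,Z_k .$$
On this interval $\mathrm{POT}(s)>\beta^{k-1}$, so the ratio is at most $\beta^2\le1+\varepsilon$.

The schedule increases within each interval, and the part taken from $\Pi$ is never withdrawn. Leaving the $k$-th interval therefore withdraws at most $s_k-s_{k-L}$. These amounts sum to at most $LS$.

**Lower bound.** Use the instance from the proof of Theorem 6, with its masses $s_k$. Take $e^h=1+4\varepsilon$, and let $D$ be the largest integer with $e^{(D-1)h}\le1/(4\varepsilon)$. Then $S=1$ and $D-1=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$.

A displacement $z\ne\mathbf e_k$ has a nonzero integer coordinate with index different from $k$. Hence
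$$\|z\|-B_k\sum_{j\ge k}z_j\ge\sum_{j<k}B_j|z_j|+\sum_{j>k}(B_j-B_k)|z_j|\ge4\varepsilon B_k .$$
For $z=\mathbf e_k$, the left side is zero.

Let $X(\cdot)$ be $(1+\varepsilon)$-accurate, and sum the left side against $X(s_k)$. By (1), the result is at most $\varepsilon B_k+o(1)$. Thus $X(s_k)$ has at most $1/4+o(1)$ mass on displacements other than $\mathbf e_k$.

The mass with displacement $\mathbf e_k$ therefore falls from at least $3/4-o(1)$ at $s_k$ to at most $1/4+o(1)$ at $s_{k+1}$. For large $N$, the withdrawn mass is at least $(D-1)/3$. $\square$
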